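# The Worst-Case Rate of Steepest Descent with Line Search, Attained on Unregularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient descent with a fixed step minimizes a smooth convex function to accuracy $\epsilon$ in $\mathcal O(LR^2/\epsilon)$ iterations, where $R$ is the distance to a good reference point. This paper shows that a Wolfe line search preserves this guarantee if and only if its sufficient decrease parameter $c_1$ is at least $1/2$. For $c_1\in[0.1,1/2)$, the worst case is $(LR^2/\epsilon)^{p(c_1)+o(1)}$ with an explicit $p(c_1)>1$. For smaller $c_1$, the exponent is determined to within 6%, and grows like $1/c_1$. The upper bound needs no minimizer, and the lower bound holds already for unregularized logistic regression. Three common line search routines are shown to suffer a polynomial slowdown.

## 1 Introduction

Let the rows of $A\in\mathbb R^{m\times n}$ be training examples, let $f$ be a convex penalty, and consider the unregularized problem

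$$\inf\{F(\lambda):\lambda\in\mathbb R^n\},\qquad F(\lambda):=f(A\lambda),\tag{1.1}$$

where $\nabla F$ is $L$-Lipschitz. All norms are Euclidean. When $f(x)=\frac1m\sum_i\ell(x_i)$ with $\ell(x):=\ln(1+e^x)$, call $F$ a *logistic risk*. Since the infimum may be unattained, progress is measured against a reference point $\hat\lambda$, at distance $R:=\|\hat\lambda-\lambda_0\|$ from the initial iterate.

Telgarsky [1] analyzed steepest descent on (1.1) with a Wolfe line search ($c_1=1/3$, $c_2=1/2$). He obtained rates $\mathcal O(1/\epsilon)$ and $\mathcal O(\ln(1/\epsilon))$ with constants depending on $A$, and contrasted them with the bounds for mirror descent and accelerated methods, which depend on $R$ [1, Remark 1.2]. The aim here is to supply the other half of this comparison: what does the line search method itself guarantee in terms of $L$ and $R$?

An $\mathcal O(1/\epsilon)$ rate is classical in three situations. If $c_1\ge1/2$, the iterates never move away from a better point, and $\mathcal O(LR^2/\epsilon)$ iterations suffice (cf. [3]). If the step sizes are capped, the iterates can move away by only a bounded amount [4], and the cap enters the constant. If the initial level set is bounded, its diameter can replace $R$. None of these gives a bound in $L$ and $R$ for a search that may expand its steps and uses a customary parameter, such as $c_1=10^{-4}$ [5]. An argument of DeVore and Temlyakov [6], which reappears in the analysis of AdaBoost by Mukherjee, Rudin, and Schapire [7], does adapt to this case. It gives $\mathcal O(\epsilon^{-1-2/c_1})$, meaning $\mathcal O(\epsilon^{-7})$ at $c_1=1/3$.

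The true exponent at $c_1=1/3$ turns out to be approximately $1.2356$. Theorem 2.5 gives the upper bound for every $c_1$. Theorem 2.6 matches it for $c_1\in[0.1,1/2)$, using logistic risks on which a fixed step needs only $\operatorname{polylog}(1/\epsilon)/\epsilon$ iterations. For $c_1<0.1$, a factor $0.94$ between the two exponents is left open.

**Remark 1.2.** Other known defects of line search are of a different kind. Exact line search can produce nonconvergent iterates while the objective values converge as expected [8], and Wolfe searches can fail on nonsmooth functions [9]. Sharp rates are known for exact line search under strong convexity [10]. The closest analogue of the present result is the sharp exponent for matching pursuit [11]. There the loss comes from the greedy choice of coordinate, whereas here the direction is the negative gradient and the step sizes alone are responsible. ◊

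## 2 Convergence Analysis

### 2.1 Background

Given $\lambda_0$, the method repeats the following for $t=0,1,\dots$, stopping only if the gradient vanishes.

1. Compute $g_t:=\nabla F(\lambda_t)$.
2. Obtain $\alpha_t>0$ from a line search.
3. Set $\lambda_{t+1}:=\lambda_t-\alpha_tg_t$.

A trial step $\alpha$ is judged by its relative decrease and its remaining slope,

$$d_t(\alpha):=\frac{F(\lambda_t)-F(\lambda_t-\alpha g_t)}{\alpha\|g_t\|^2},\qquad \sigma_t(\alpha):=\frac{\langle\nabla F(\lambda_t-\alpha g_t),g_t\rangle}{\|g_t\|^2}.\tag{2.1}$$

By convexity, both are nonincreasing in $\alpha$. Given $0<c_1<c_2<1$, a *Wolfe step* satisfies $d_t(\alpha_t)\ge c_1$ and $\sigma_t(\alpha_t)\le c_2$. It is a *strong* Wolfe step if also $|\sigma_t(\alpha_t)|\le c_2$.

Write $\Delta_t:=F(\lambda_t)-F(\hat\lambda)$ and $D_t:=\Delta_t-\Delta_{t+1}$. Convexity and $d_t(\alpha_t)\ge c_1$ give

$$\|\lambda_{t+1}-\hat\lambda\|^2\le\|\lambda_t-\hat\lambda\|^2-2\alpha_t\Delta_t+\alpha_tD_t/c_1.\tag{2.2}$$

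If $c_1\ge1/2$, this telescopes to the classical bound $2\Delta_T\sum_{t<T}\alpha_t\le R^2$.

Otherwise, a step can overshoot and land farther from $\hat\lambda$ than it began. Suppose this happens $N$ times in a row, each time multiplying the step size by $r$, the gap by $\rho$, and the squared distance by $r\rho$. Short steps should then need about $(r\rho)^N/\rho^N=r^N$ iterations to remove the remaining gap $\rho^N$. Convexity limits which pairs $(r,\rho)$ can be sustained, and the following definition records that limit.

**Definition 2.3.** For $r>1$ and $\rho,c\in(0,1)$, set

$$\mu(r,\rho):=r\rho\left(\frac1{1-\rho}+\frac1{r-1}\right),\qquad p(c):=\sup\left\{\frac{\ln r}{\ln(1/\rho)}\ :\ \mu(r,\rho)\le\frac1c-1\right\}.\tag{2.4}$$

Pairs satisfying the constraint are called *feasible*. ◊

Always $\mu>r\rho$, and $\mu\to r\rho$ as $r\to\infty$ with $r\rho$ fixed. Hence $p(c)=1$ for $c\ge1/2$, and $p(c)>1$ for $c<1/2$. With $a=\ln r$ and $b=\ln(1/\rho)$, the bound $\mu\ge e^{a-b}/b\ge e(a-b)/b$ shows $p(c)\le1+1/(ec)$. Taking $r=e$ then shows $p(c)\sim1/(ec)$ as $c\downarrow0$. Some rounded values follow.

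| $c$ | $0.4$ | $1/3$ | $0.25$ | $0.1$ | $0.01$ | $10^{-4}$ |
|---|---|---|---|---|---|---|
| $p(c)$ | $1.11$ | $1.2356$ | $1.51$ | $3.46$ | $36.4$ | $3678$ |

### 2.2 Main Results

The upper bound uses three properties.

**(A)** $F$ is convex, and $\nabla F$ is $L$-Lipschitz.

**(B)** Every step gives sufficient decrease: $d_t(\alpha_t)\ge c_1$.

**(C)** No step is too short: $\alpha_t\ge\tau/L$ for some $\tau>0$.

Wolfe steps satisfy (C) with $\tau=1-c_2$, since (A) gives $\sigma_t(\alpha)\ge1-L\alpha$.

**Theorem 2.5.** *For every $c_1\in(0,1)$ and $p>p(c_1)$, there is a constant $C=C(c_1,p)$ with the following property. Suppose (A)–(C) hold, and let $\hat\lambda$ and $\epsilon>0$ be arbitrary. If $F(\lambda_T)>F(\hat\lambda)+\epsilon$, then*

$$T\le1+\frac C\tau\cdot\frac{LR^2}{\epsilon}\left(\frac{\Delta_0}{\epsilon}\right)^{p-1}.$$

Thus, however quickly the reference points diverge as $\epsilon\downarrow0$, the guarantee is within a factor $\mathcal O((\Delta_0/\epsilon)^{p-1})$ of the one for a fixed step. The next result shows that such a factor is necessary.

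**Theorem 2.6.** *Let $0<c_1<1/2$ and $c_1<c_2<1$. Let $p<p(c_1)$ if $c_1\ge0.1$, and let $p<0.94\,p(c_1)$ otherwise. For every sufficiently small $\epsilon$, there are a logistic risk $F$, an initial point $\lambda_0$, and an $(\epsilon/2)$-optimal point $\hat\lambda$ such that:*

- *the dimension, the row norms of $A$, $L$, and $R$ are all at most polylogarithmic in $1/\epsilon$;*
- *some run of at least $\epsilon^{-p}$ Wolfe steps ends with $F(\lambda_T)>\inf F+\epsilon$.*

*If $c_2\ge0.3$, these are strong Wolfe steps.*

The matrix varies with $\epsilon$, so this does not conflict with the $A$-dependent rates of [1].

**Corollary 2.7.** *Fix $0<c_1<c_2<1$. Let $T(\Lambda)$ be the worst-case number of Wolfe steps needed to reach accuracy $\epsilon$, over all $F,\lambda_0,\epsilon$ that satisfy (A) and admit an $(\epsilon/2)$-optimal point with $LR^2/\epsilon\le\Lambda$. As $\Lambda\to\infty$:*

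- *if $c_1\ge1/2$, then $T(\Lambda)=\mathcal O(\Lambda)$;*
- *if $0.1\le c_1<1/2$, then $T(\Lambda)=\Lambda^{p(c_1)+o(1)}$;*
- *if $c_1<0.1$, then $\Lambda^{0.94\,p(c_1)-o(1)}\le T(\Lambda)\le\Lambda^{p(c_1)+o(1)}$.*

*The same statements hold when $F$ ranges only over logistic risks.*

The lower bound comes from the following family of instances. Its description is detailed enough to determine what specific routines do on them.

**Proposition 2.8.** *Fix $r>1$, $\rho\in(1/r,1)$, and $\beta\ge0$ satisfying*

$$\beta(r-1-\rho)<1,\qquad 2\beta<\sqrt{r/\rho}-1,\tag{2.9}$$

*and set*

$$\bar c:=\frac{(1-\rho)(1+\beta\rho)}{1+2\beta\rho+r\rho}<\frac12.$$

*For large $N$, let $H$ be the least power of $r$ above $N^5$, let $T:=\lceil r^N\rceil$, and use the steps*

$$\alpha_t:=Hr^t\quad(t<N),\qquad\alpha_t:=1\quad(N\le t<T).$$

*There are a logistic risk on $\mathbb R^{N+4}$ with row norms $\mathcal O(\sqrt N)$, and points $\lambda_0,\hat\lambda$ with $R=\mathcal O(N^5)$, such that $F(\hat\lambda)\le\inf F+e^{-N^2}$ and $F(\lambda_T)>\inf F+\rho^N$. Moreover, uniformly in $t$ as $N\to\infty$:*

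1. *for $t<N$, $\ d_t(\alpha_t)=\bar c+o(1)$ and $-1/r-o(1)\le\sigma_t(\alpha_t)<0$;*
2. *for $N\le t<T$, $\ d_t(1)=1/2+o(1)$, $\ \sigma_t(1)=o(1)$, and $d_t(2)=o(1)$;*
3. *if $\beta=0$, then for any fixed $\delta\in(0,1/2)$ one can also arrange that $\sigma_t(\alpha_t/2)=\frac{2-3\delta-\rho}{1+r\rho}+o(1)$ for $t<N$.*

Any routine that selects these steps therefore has worst-case exponent at least $\ln r/\ln(1/\rho)$.

## 3 Examples

**Example 3.1 (Bracketing).** The search used in the boosting analysis [2] has $c_1=1/3$ and $c_2=1/2$. It doubles a trial step, starting from $1$, until sufficient decrease fails. It then bisects between $0$ and that step until it finds a Wolfe step.

Take $r=16$ and $\rho=1/9.48$, so that $\mu(r,\rho)<2$. By (4.7) below, some $\beta$ satisfying (2.9) has $\bar c>1/3$. Every $\alpha_t$ in Proposition 2.8 is then a Wolfe step and a power of two. The step $2\alpha_t$ fails sufficient decrease. For $t\ge N$ this is item 2, and for $t<N$ the inequality $\sigma_t(\alpha_t)<0$ gives $d_t(2\alpha_t)\le d_t(\alpha_t)/2<1/3$.

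The routine thus returns exactly the steps $\alpha_t$. Its worst-case exponent lies between $\ln16/\ln9.48>1.232$ and $p(1/3)\approx1.236$. ◊

**Example 3.2 (Stopping at the first acceptable step).** A more cautious routine [12] starts from $1$, doubles only while the slope condition fails, and bisects once sufficient decrease fails. Take $\beta=0$, let $r$ be a power of two, and suppose

$$r\rho>1,\qquad\frac{1-\rho}{1+r\rho}>c_1,\qquad\frac{2-\rho}{1+r\rho}>c_2.$$

For $t<N$, items 1 and 3 (with $\delta$ small) show that the routine doubles until it reaches $\alpha_t$, which it accepts. For $t\ge N$, it accepts its first trial.

These conditions can be met for *every* $c_1<1/2$ and $c_2<1$, by fixing $r\rho$ slightly above $1$ and taking $r$ large. So the exponent always exceeds $1$. For $(c_1,c_2)=(10^{-4},0.9)$, the pair $(r,\rho)=(32,0.0369)$ gives an exponent above $1.05$. For the more accurate search $(10^{-4},0.1)$, the pair $(4,0.9995)$ gives an exponent above $2771$. ◊

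**Example 3.3 (Warm-started backtracking).** Another common routine first tries twice the previous step, and halves until (B) holds. Let $c_1<1/4$, and take $r=2$, $\beta=0$, and $1/2<\rho<(1-c_1)/(1+2c_1)$, so that $\bar c>c_1$.

Started with trial step $H$, the routine accepts its first trial for every $t<N$. Thereafter, item 2 forces it down to the step $1$. (Scaling the rows by $\sqrt H$, and the points by $1/\sqrt H$, divides all steps by $H$, so the initial trial can equally be $1$.) The exponent is at least $\ln2/\ln\frac{1+2c_1}{1-c_1}>1$, which exceeds $2310$ at $c_1=10^{-4}$. ◊

## 4 Proofs

*Proof of Theorem 2.5.* As in [6, 7], the proof exhibits a monotone product of powers. The improvement comes from comparing every past iterate with the latest one, which yields (4.2). Throughout, $\omega:=1/c_1-1$.

**Step 1: a tangent inequality.** Let $h(r,\rho):=\frac1{1-\rho}+\frac1{r-1}$, and for $a,b>0$ set

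$$\varphi(a,b):=\ln h(e^a,e^{-b})=\ln\Big(\sum_{j\ge0}e^{-jb}+\sum_{j\ge1}e^{-ja}\Big).$$

This function is convex with negative partial derivatives, and $\ln\mu(e^a,e^{-b})=a-b+\varphi(a,b)$.

Since $p>1$, the map $b\mapsto(p-1)b+\varphi(pb,b)$ diverges at both ends of $(0,\infty)$. Let $\ln M$ be its minimum, attained at $b_*$. Since $p>p(c_1)$, the corresponding pair is infeasible, so $M>\omega$.

Write $\nabla\varphi(pb_*,b_*)=(-u,-v)$ with $u,v>0$. Stationarity gives $pu+v=p-1$, whence $u<1$ and $(1+v)/(1-u)=p$. The tangent plane gives $\varphi(a,b)\ge\ln M-ua-vb$, that is,

$$M/h(r,\rho)\le r^u\rho^{-v}\qquad\text{for all }r>1,\ \rho\in(0,1).\tag{4.1}$$

**Step 2: earlier steps limit later ones.** Suppose $T\ge1$ and $\Delta_T>\epsilon$. By (B), $\Delta_0>\dots>\Delta_T>0$, and $P_t:=\alpha_tg_t$ satisfies $\|P_t\|^2\le\alpha_tD_t/c_1$.

Fix $k<T$. Convexity gives $\alpha_t\Delta_t\le\langle P_t,\lambda_t-\hat\lambda\rangle$. Substituting $\lambda_t=\lambda_0-\sum_{s<t}P_s$, summing, and exchanging the two sums,

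$$\sum_{t\le k}\alpha_t\Delta_t\le\langle\lambda_0-\lambda_{k+1},\lambda_0-\hat\lambda\rangle+\sum_{s<k}\langle P_s,\lambda_{k+1}-\lambda_{s+1}\rangle.$$

For $s<k$, convexity between $\lambda_s$ and $\lambda_{k+1}$ gives

$$\langle P_s,\lambda_{k+1}-\lambda_{s+1}\rangle\le\|P_s\|^2-\alpha_s(\Delta_s-\Delta_{k+1})\le\omega\alpha_sD_s-\alpha_s\sum_{t=s+1}^kD_t.$$

Define

$$B_t:=\frac{R^2}{\Delta_0}+\sum_{s<t}\alpha_s,\qquad S_k:=R^2+\sum_{t\le k}(\alpha_t\Delta_t+B_tD_t),\qquad E_k:=\sum_{t<k}\alpha_tD_t.$$

By (2.2) and $D_t\le\Delta_t$, one has $\|\lambda_{k+1}-\hat\lambda\|^2\le R^2+S_k/c_1$. Hence $\langle\lambda_0-\lambda_{k+1},\lambda_0-\hat\lambda\rangle\le2R^2+R\sqrt{S_k/c_1}$. Combining these bounds with $\sum_{t\le k}D_t\le\Delta_0$,

$$S_k\le\omega E_k+4R^2+R\sqrt{S_k/c_1}.\tag{4.2}$$

The point is that step $k$ contributes to $S_k$ but not to $E_k$.

Set $\delta:=(M-\omega)/(M+\omega)$ and use $R\sqrt{S_k/c_1}\le\delta S_k+R^2/(4c_1\delta)$. Since $(1+\delta)/(1-\delta)=M/\omega$, it follows that $(1+\delta)S_k\le ME_k+C_0R^2$, where $C_0$ depends only on $c_1$ and $p$.

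Define $\Psi_k:=C_0R^2+ME_k-S_{k-1}$, with $S_{-1}=R^2$. Since $S_k\ge B_k\Delta_k$, for every $k<T$,

$$\Psi_k\ge\alpha_k\Delta_k+B_kD_k+\delta B_k\Delta_k,\qquad\Psi_{k+1}=\Psi_k-\alpha_k\Delta_k-B_kD_k+M\alpha_kD_k.\tag{4.3}$$

**Step 3: the monotone product.** Fix $k<T$. Put $\rho:=\Delta_{k+1}/\Delta_k$ and $\bar\alpha:=(\Psi_k-B_kD_k)/\Delta_k$, so that $\alpha_k\le\bar\alpha$ by (4.3). The claim is that

$$\Psi_k-\alpha\Delta_k-B_kD_k+M\alpha D_k\le\Psi_k(1+\alpha/B_k)^u\rho^{-v}\qquad\text{for }\alpha\in[0,\bar\alpha].\tag{4.4}$$

The left side is affine in $\alpha$ and the right side is concave, so only the endpoints need checking. The case $\alpha=0$ is immediate. At $\alpha=\bar\alpha$, put $r:=1+\bar\alpha/B_k$. Then

$$\frac{\Psi_k}{\bar\alpha D_k}=\frac{\Delta_k}{D_k}+\frac{B_k}{\bar\alpha}=h(r,\rho).$$

The left side of (4.4) therefore equals $M\bar\alpha D_k=\Psi_kM/h(r,\rho)$, and (4.1) proves the claim.

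Taking $\alpha=\alpha_k$ shows that $\Psi_kB_k^{-u}\Delta_k^v$ is nonincreasing. Since $\Psi_0\le C_0R^2=C_0B_0\Delta_0$, (4.3) gives, for $k<T$,

$$\delta B_k\Delta_k\le\Psi_k\le C_0B_0\Delta_0\,(B_k/B_0)^u(\Delta_0/\Delta_k)^v.$$

Thus $B_k\le CB_0(\Delta_0/\Delta_k)^p$ with $C:=(C_0/\delta)^{1/(1-u)}$. To finish, take $k=T-1$, and use $\Delta_{T-1}>\epsilon$ together with $B_{T-1}\ge(T-1)\tau/L$ from (C). □

*Proof of Proposition 2.8.* As in performance estimation [13], the trajectory is specified through its Gram matrix, and a function is fitted to it afterwards. Hidden constants depend only on $r,\rho,\beta,\delta$. Set $K:=\sqrt{r\rho}>1$ and $q:=\sqrt{\rho/r}<1$, so that $rq=K$ and $Kq=\rho$.

**Step 1: the trajectory.** Consider the $(N+2)\times(N+2)$ matrix with unit diagonal and off-diagonal entries $-\beta q^{|i-j|}$. Its eigenvalues are at least $1-2\beta q/(1-q)$, which is positive by (2.9). It is therefore the Gram matrix of a basis of unit vectors $\xi_0,\dots,\xi_{N+1}$ of $\mathbb R^{N+2}$.

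The intended iterates are $HK^t\xi_t$, and the intended gradients are $\gamma_t:=q^t(\xi_t-K\xi_{t+1})$, for $t\le N$. Direct expansion gives

$$\langle\gamma_t,\xi_j\rangle=\begin{cases}-\beta(1-\rho)q^{2t-j}&j<t,\\ (1+\beta\rho)q^t&j=t,\\ -(\beta q+K)q^t&j=t+1,\\ \beta(r-1)q^j&j\ge t+2,\end{cases}\tag{4.5}$$

and

$$\|\gamma_t\|^2=q^{2t}(1+2\beta\rho+r\rho),\qquad\langle\gamma_{t+1},\gamma_t\rangle=-q^{2t}\big(\rho+\beta\rho^2+\beta q^2(1-\rho)\big).\tag{4.6}$$

The ratio $\langle\gamma_{t+1},\gamma_t\rangle/\|\gamma_t\|^2$ lies in $[-1/r,0)$. Indeed, the lower bound rearranges to $\beta\rho(r\rho-1-\rho)\le1$, which follows from (2.9).

**Step 2: the examples.** The next task is to find vectors $w_i$ of norm $\mathcal O(\sqrt N)$, each with a *level* $k_i\in\{0,\dots,N+1\}$ and at most two per level. For each $t\le N$, the set $I_t:=\{i:\langle w_i,\xi_t\rangle>0\}$ should satisfy:

- $\langle w_i,\xi_t\rangle=\Omega(1)$ for all $i\in I_t$;
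- the least level in $I_t$ is $t$;
- $\sum_{i\in I_t}q^{k_i}w_i=\gamma_t$.

If $\beta=0$, the $\xi_j$ are orthonormal. At each level $t\le N$, place

$$w_t':=(1-\delta)\xi_t-\frac{1-2\delta}{K}\,\xi_{t+1},\qquad w_t'':=\xi_t-K\xi_{t+1}-w_t'.$$

Both have a positive coefficient on $\xi_t$ and a negative one on $\xi_{t+1}$, so the requirements hold.

If $\beta>0$, let $\theta_0,\dots,\theta_{N+1}$ be determined by $\sum_{k\ge j}\theta_k=\beta(r-1)q^j$, so that $\theta_k=\Theta(q^k)$. Define $u_k$ for $k\le N+1$, and $v_t$ for $t\le N$, by

$$\langle u_k,\xi_j\rangle=\theta_k\mathbb 1[j\le k],\qquad v_t:=\gamma_t-\sum_{k\ge t}u_k.$$

The eigenvalue bound gives $\|u_k\|,\|v_k\|=\mathcal O(\sqrt Nq^k)$. Also

$$\langle v_t,\xi_j\rangle=\langle\gamma_t,\xi_j\rangle-\beta(r-1)q^{\max\{t,j\}}.$$

By (4.5), this is nonpositive for $j\ne t$, and equals $(1-\beta(r-1-\rho))q^t>0$ for $j=t$. Placing $q^{-k}u_k$ and $q^{-k}v_k$ at level $k$ therefore meets the requirements.

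**Step 3: a piecewise linear model.** For $(y,s)\in\mathbb R^{N+2}\times\mathbb R$, let

$$G(y,s):=\sum_iq^{k_i}\max\{0,\ \langle w_i,y\rangle-s/N\},\qquad W_t:=\sum_{i\in I_t}q^{k_i}=\Theta(q^t).$$

Run gradient descent on $G$ from $(H\xi_0,H/N)$ with the prescribed steps. By induction, for $t\le N$,

$$y_t=HK^t\xi_t,\qquad s_t=\frac HN\Big(1+\sum_{j<t}r^jW_j\Big)=\Theta(HK^t/N),\qquad\nabla G(y_t,s_t)=(\gamma_t,-W_t/N).$$

Indeed, the first two formulas make the argument $\langle w_i,y_t\rangle-s_t/N$ at least $\Omega(HK^t)$ for $i\in I_t$, and at most $-\Omega(N^3K^t)$ otherwise. This gives the third formula, and one step of size $Hr^t$ gives the first two at time $t+1$.

Using (4.5) and (4.6),

$$G(y_t,s_t)=H\rho^t(1+\beta\rho+o(1)),\qquad Hr^t\|\nabla G(y_t,s_t)\|^2=H\rho^t(1+2\beta\rho+r\rho+o(1)).$$

Together with the ratio computed after (4.6), this is item 1 for $G$.

For item 3, the half step has $y=HK^t(\xi_t+K\xi_{t+1})/2$ and $s=\Theta(HK^t/N)$. The positive arguments there are exactly those of $w_t'$, $w_{t+1}'$, and $w_{t+1}''$, and every argument has magnitude $\Omega(N^3)$. The $y$-gradient is $q^tw_t'+\gamma_{t+1}$. Its inner product with $\gamma_t$ is $q^{2t}(2-3\delta-\rho)$, as required.

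Let $\Gamma:=\|\nabla G(y_N,s_N)\|=\Theta(q^N)$. Taking up to $T+2$ unit steps along this gradient moves the point by $\mathcal O(K^N)$. Each argument changes by $\mathcal O(\sqrt NK^N)$, which is negligible against $N^3K^N$. So from time $N$ to time $T$ the gradient of $G$ is constant, and each step lowers $G$ by $\Gamma^2$. The total decrease is $\mathcal O(\rho^N)$, leaving $G(y_T,s_T)=\Omega(H\rho^N)$.

**Step 4: forcing short steps.** Add one coordinate $z$ and two opposite examples, a device used in the $\Omega(1/\epsilon)$ lower bounds for boosting [2, 7]. They contribute

$$\psi(z):=\kappa(\ell(z)+\ell(-z)),\qquad\psi'(z)=\kappa\tanh(z/2).$$

Set $z_*:=\Gamma/2$, and choose $\kappa=4+o(1)$ so that $\psi'(z_*)=2z_*$. A unit step then exchanges $z_*$ and $-z_*$.

By concavity, $\psi'(z)\ge2z$ on $[0,z_*]$. For $\alpha\ge H$, the image of $[-z_*/H,z_*/H]$ under the odd continuous map $z\mapsto z-\alpha\psi'(z)$ therefore contains $[-z_*,z_*]$. Working backwards, choose $z_0$ so that $z_N=z_*$ and $|z_t|\le z_*/H$ for all $t<N$.

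In steps $t<N$, including the half steps, this coordinate alters value differences by $\mathcal O(\Gamma^2)$ and gradient inner products by $\mathcal O(\Gamma^2/H)$. These are $o(H\rho^t)$ and $o(q^{2t})$ respectively, so items 1 and 3 persist for $G+\psi$.

For $t\ge N$, the squared gradient norm of $G+\psi$ is $2\Gamma^2$. A unit step lowers the value by $\Gamma^2$ and reaches an orthogonal gradient. A step of size $2$ lowers $G$ by $2\Gamma^2$, but raises $\psi$ by $\psi(3z_*)-\psi(z_*)=(2+o(1))\Gamma^2$. This is item 2.

**Step 5: passing to the logistic loss.** Define

$$F(y,s,z):=\sum_iq^{k_i}\ell(\langle w_i,y\rangle-s/N)+\psi(z),$$

with $\lambda_0:=(H\xi_0,H/N,z_0)$ and $\hat\lambda:=(0,H/N,0)$.

Within unit distance of each iterate and trial point considered above, every argument has magnitude $\Omega(N^3)$. On each such ball $G$ is affine, and $F$ differs from $G+\psi$ by $e^{-\Omega(N^3)}$ in both value and gradient. The $z$-iterates are unchanged, and the errors in $(y,s)$ only add up. Since the steps sum to $e^{\mathcal O(N)}$, induction keeps the true iterates within $e^{-\Omega(N^3)}$ of the model iterates. All denominators in (2.1) are at least $e^{-\mathcal O(N)}$, so items 1–3 hold for $F$.

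Sending $s\to\infty$ shows $\inf F=\psi(0)$. Hence

$$F(\hat\lambda)-\inf F=\mathcal O(e^{-N^3}),\qquad F(\lambda_T)-\inf F=\Omega(H\rho^N),\qquad R\le H+1.$$

It remains to remove the weights, whose sum is $Z=\Theta(1)$. Replacing $F$ by $F(\sqrt Z\,\cdot)/Z$, and dividing all points by $\sqrt Z$, preserves the steps and the ratios (2.1). The weights then sum to one. The finitely many quantities above are continuous in the weights, so the weights may be made rational, keeping the two in $\psi$ equal. Repeating rows then produces a logistic risk. □

*Proof of Theorem 2.6.* It suffices to treat $p>1$. The proof rests on the following claim, established afterwards: there is a feasible pair with

$$r\ge3.5,\qquad\frac{\ln r}{\ln(1/\rho)}>p,\qquad(r-1-\rho)\big(\sqrt{r/\rho}-1\big)>2.$$

Given the claim, decrease $\rho$ slightly so that $\mu(r,\rho)<1/c_1-1$. Since $p>1$, also $r\rho>1$. Every $\beta\in[0,1/(r-1-\rho))$ satisfies (2.9), and substitution shows that

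$$\frac1{\bar c}-1\ \longrightarrow\ \frac{r\rho(r-\rho)}{(1-\rho)(r-1)}=\mu(r,\rho)\qquad\text{as }\beta\uparrow\frac1{r-1-\rho}.\tag{4.7}$$

So some such $\beta$ has $\bar c>c_1$. Apply Proposition 2.8 with $N:=\lfloor\ln(1/\epsilon)/\ln(1/\rho)\rfloor$. For small $\epsilon$, one has $\rho^N\ge\epsilon$, $\ T\ge\epsilon^{-p}$, $\ e^{-N^2}\le\epsilon/2$, and $L=\mathcal O(N)$. By items 1 and 2, all steps are Wolfe steps. They are strong Wolfe steps when $c_2\ge0.3>1/r$.

**The claim for $c_1<0.1$.** Every pair with $r\ge4$ satisfies the last condition of the claim. Given a feasible pair with $r<4$, consider $(4,\rho^{4/r})$ instead. In the expression

$$\mu(r,\rho)=\frac r{1/\rho-1}+\rho\,\frac r{r-1},$$

this replacement does not increase the first term, by Bernoulli's inequality, and it decreases the second. So the new pair is feasible. Its exponent is

$$\frac{\ln4}{4}\cdot\frac r{\ln(1/\rho)}\ \ge\ \frac{e\ln4}4\cdot\frac{\ln r}{\ln(1/\rho)},$$

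and $e\ln(4)/4>0.94$.

**The claim for $c_1\ge0.1$.** Feasibility now implies $r\rho/(1-\rho)\le9$. If $r\ge3.5$, then $\rho\le0.72$, and the product in the claim is at least $1.78\cdot1.2>2$. It remains to show that pairs with $r<3.5$ can be dropped from the supremum (2.4).

In the coordinates $a=\ln r$ and $b=\ln(1/\rho)$, the function $\ln\mu=a-b+\varphi(a,b)$ is convex, and it decreases in $b$ from $+\infty$ to $-\infty$. The feasible set is therefore the epigraph of a smooth convex function $b(a)$.

Let $a_0:=\ln3.5<1.26$, and let $\nu:=1/(1-\rho)$ at the boundary point $(a_0,b(a_0))$. There $\mu=3.5(1-1/\nu)(\nu+0.4)\le9$, which forces $\nu\in(1,3.3]$. Implicit differentiation and the convexity of $1/x$ give

$$b'(a_0)=\frac{\nu-0.16}{\nu^2+0.4},\qquad b(a_0)=\int_{\nu-1}^{\nu}\frac{dx}x\ge\frac1{\nu-1/2}.$$

The quadratic $1.26(\nu-0.16)(\nu-0.5)-(\nu^2+0.4)$ is convex, and negative at both $\nu=1$ and $\nu=3.3$. Hence $a_0b'(a_0)\le b(a_0)$. For $a<a_0$, convexity now gives

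$$b(a)\ge b(a_0)-b'(a_0)(a_0-a)\ge a\,b(a_0)/a_0.$$

Thus $a/b(a)\le a_0/b(a_0)$, as required. □

*Proof of Corollary 2.7.* The case $c_1\ge1/2$ follows from (2.2) and (C). For the other upper bounds, an $(\epsilon/2)$-optimal point satisfies $\|\nabla F(\hat\lambda)\|^2\le L\epsilon$, so

$$\Delta_0\le R\sqrt{L\epsilon}+LR^2/2\le\epsilon/2+LR^2.$$

Theorem 2.5, applied with accuracy $\epsilon/2$, then gives $T(\Lambda)=\mathcal O(\Lambda^p)$ for every $p>p(c_1)$. The lower bounds follow from Theorem 2.6, whose instances have $LR^2/\epsilon\le\epsilon^{-1-o(1)}$. □
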